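\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}_{\mathbb{F}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of corrected maximum principles for mean-field SDDEs driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Douissi, Hilbert and Agram stated necessary and sufficient maximum principles for mean-field delay equations driven by a fractional Brownian motion with Hurst parameter $H>1/2$, whose noise coefficient depends only on time and on the laws of the state. We show that both statements are false as printed, and we prove both after correcting the adjoint equation and one sign. The control set is convex and the coefficients have bounded derivatives. Sufficiency also requires concavity. The two principles follow from one identity for the increment of the performance functional. The proof needs no Malliavin calculus, no product rule and no variational equation, and it uses the noise only through an $L^2$ bound for Wiener integrals. We also show that the corrected adjoint equation has a unique solution, and we solve a consumption problem with delay.
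\end{abstract}

\section{Introduction}

A maximum principle reduces a control problem to a condition on a Hamiltonian, at the cost of solving an adjoint equation. For Brownian noise, delay makes this equation time-advanced \cite{CW,OSZ}, and dependence on the law of the state adds derivatives with respect to measures \cite{CD}.

For fractional Brownian motion (fBm), several adjoint equations have been proposed. Biagini, Hu, {\O}ksendal and Sulem \cite{BHOS} use a backward equation driven by the fBm. Han, Hu and Song \cite{HHS} use one driven by both the fBm and the underlying Brownian motion. Buckdahn and Jing \cite{BJ} treat a mean-field problem without delay, with a backward equation driven by the underlying Brownian motion alone. Han and Li \cite{HL} recently treated a mean-field problem in discrete time.

Douissi, Hilbert and Agram \cite{DHA} combine delay, mean-field dependence and fractional noise along the lines of \cite{BHOS}; see \cite{DWS} for a sequel. Their main results are a necessary and a sufficient maximum principle \cite[Theorems 4.1 and 5.1]{DHA}. \emph{Neither can be proved as printed.} The necessary condition has the wrong sign for a maximization problem. More seriously, both proofs rest on an incorrect integration by parts formula. In Section \ref{sec:counter} we give a problem that satisfies all the hypotheses and violates both conclusions, whichever sign is chosen.

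We therefore prove the two principles with a corrected adjoint equation. We keep the state equation, the performance functional, the form of the Hamiltonian, and the driver and terminal value of the adjoint equation. We change the way in which the two multipliers in the Hamiltonian are obtained from this driver and terminal value. As in \cite{DHA}, we assume a convex control set, bounded derivatives, a square-integrable state and integrable rewards, together with concavity for the sufficient principle. The Malliavin regularity hypotheses of \cite{DHA} are dropped, as is the assumed differentiability of the state with respect to the control. Solvability of the adjoint equation is proved instead of assumed.

The proof has two steps. First, Fubini's theorem and the Riesz representation theorem give a duality formula (Lemma \ref{lem:dual}), which replaces all of the fractional stochastic calculus. Second, this formula gives an exact expression for $J(u)-J(u^*)$ (Lemma \ref{lem:incr}). The Taylor remainders in that expression are small for nearby controls, which gives necessity. They are nonpositive under concavity, which gives sufficiency.

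Apart from \cite{DHA}, the closest work is \cite{BJ}. As there, our first multiplier is an ordinary conditional expectation. Our second multiplier takes the place of the Malliavin derivative in the product rule of \cite{BJ}. Defining adjoint processes by duality is the transposition method; see L\"u and Zhang \cite{LZ}. Increment formulas go back to Rozonoer \cite{Roz}, the concavity argument to Mangasarian \cite{Man}, and the lifting of functions of measures to Lions \cite{Car}. Our contribution is the counterexample and the observation that these elementary tools suffice for the present problem.

\section{Statement of the problem}

Fix $T,\delta>0$ and $H\in(1/2,1)$. Let $B=B^H$ be an fBm on $(\Omega,\F,\PP)$, let $\mathbb F=(\F_t)$ be the usual augmentation of its natural filtration, and take $\F=\F_T$. We write $\|\cdot\|$ for the norm of $L^2(\Omega\times[0,T])$, also for vector-valued processes. Let $\LL$ be the Hilbert space of real progressively measurable processes of finite norm.

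The control set $\U\subset\R$ is an interval, and the set $\A$ of admissible controls consists of the $\U$-valued elements of $\LL$. (Remark \ref{rem:controls} covers the convention of \cite{DHA}, which does not mention square integrability.) With $M(t):=\PP_{X(t)}$, the state solves
\begin{equation}\label{state}
dX(t)=b(t,X(t),X(t-\delta),M(t),M(t-\delta),u(t))\,dt+\sigma(t,M(t),M(t-\delta))\,dB_t
\end{equation}
on $[0,T]$, and equals a continuous deterministic function $x_0$ on $[-\delta,0]$. The performance of $u$ is
\[
J(u)=\E\Big[g(X(T),M(T))+\int_0^T f(t,X(t),X(t-\delta),M(t),M(t-\delta),u(t))\,dt\Big].
\]
The measure arguments range over $\mathcal P_2(\R)$, the laws with finite second moment. The coefficients $b,f$ may be random and are progressively measurable, and $g$ is $\F_T$-measurable. The coefficient $\sigma$ is measurable and deterministic, so \eqref{state} contains only a Wiener integral. The following assumptions are in force throughout.
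\begin{itemize}
\item[(A1)] The functions $b,\sigma,f,g$ are jointly differentiable in their state, measure and control arguments, with uniformly bounded derivatives, in the sense of Section \ref{sec:lift}.
\item[(A2)] For each $u\in\A$, equation \eqref{state} has a solution $X\in\LL$ with $X(t)\in L^2(\Omega)$ for all $t$, and $\E[|g|+\int_0^T|f|\,dt]<\infty$ along this solution.
\end{itemize}
These are the standing assumptions of \cite{DHA}, with differentiability read jointly, as the chain rule used there requires. We do not need the derivatives to be continuous.

\medskip
\noindent\textbf{Problem.} Characterize the optimal controls, that is, the maximizers of $J$ on $\A$.

\section{Generalities}

The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Fractional Brownian motion}

The process $B$ is centred Gaussian with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. Put $\varphi_H(r,s)=H(2H-1)|r-s|^{2H-2}$. For $h\in L^2(0,T)$, the isometry that defines the Wiener integral and the inequality $2|h(r)h(s)|\le h(r)^2+h(s)^2$ give
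\[
\E\Big|\int_0^t h\,dB\Big|^2=\int_0^t\!\!\int_0^t h(r)h(s)\varphi_H(r,s)\,dr\,ds\le 2HT^{2H-1}\int_0^t h^2\,ds .
\]
Hence, for $\beta\in\LL$ and $h\in L^2(0,T)$, the process
\[
S(\beta,h)(t):=\int_0^t\beta\,ds+\int_0^t h\,dB
\]
belongs to $\LL$ and satisfies
\begin{equation}\label{bound}
\E|S(\beta,h)(t)|^2\le C\,\E\int_0^t(\beta^2+h^2)\,ds,\qquad t\in[0,T].
\end{equation}
Sections \ref{sec:nec} and \ref{sec:suf} need no other property of the Wiener integral, apart from its linearity.

\begin{lem}[Duality]\label{lem:dual}
Let $\xi\in L^2(\Omega)$ and $\alpha\in\LL$. The formulas
\begin{equation}\label{pk}
p(t)=\E\Big[\xi+\int_t^T\alpha(s)\,ds\,\Big|\,\F_t\Big],\qquad
k(t)=\frac{d}{dt}\,\E\Big[\xi B_t+\int_0^T\alpha(s)B_{s\wedge t}\,ds\Big]
\end{equation}
define $p\in\LL$ and $k\in L^2(0,T)$. For all $\beta\in\LL$ and $h\in L^2(0,T)$, the process $Z=S(\beta,h)$ satisfies
\begin{equation}\label{dual}
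\E\Big[\xi Z(T)+\int_0^T\alpha Z\,dt\Big]=\E\int_0^T(p\beta+kh)\,dt .
\end{equation}
\end{lem}

\begin{proof}
Jensen's inequality gives $p\in\LL$. By linearity we may treat $\beta$ and $h$ separately. If $h=0$, Fubini's theorem turns the left side of \eqref{dual} into $\int_0^T\E[(\xi+\int_t^T\alpha\,ds)\beta(t)]\,dt$, and we condition on $\F_t$. If $\beta=0$, the left side is a bounded linear functional of $h$ by \eqref{bound}. It therefore equals $\int_0^Tkh\,dt$ for some $k\in L^2(0,T)$. Taking $h=\one_{[0,t]}$ shows that $k$ is given by \eqref{pk} for almost every $t$.
\end{proof}

\subsection{Differentiability of functions of measures}\label{sec:lift}

Let $(\tilde\Omega,\tilde\F,\tilde\PP)$ be a copy of $(\Omega,\F,\PP)$, and let $\tilde\eta$ denote the copy of a random variable $\eta$. Following Lions \cite{Car}, we regard a function of $(x,\bar x,m,\bar m)$ as a function of
\[
\theta=(x,\bar x,\zeta,\bar\zeta)\in\K:=\R^2\times L^2(\tilde\Omega)^2,
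\]
by taking for $m,\bar m$ the laws of $\zeta,\bar\zeta$. The space $\K$ is a separable Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We treat all four coefficients in this way. Thus $\sigma$ does not depend on $(x,\bar x)$, and $g$ does not depend on $(\bar x,\bar\zeta)$.

Assumption (A1) means that the coefficients are Fr\'echet differentiable in $(\theta,u)\in\K\times\U$, with derivatives bounded by a deterministic constant. In particular they are uniformly Lipschitz. We write $\nabla$ for the gradient in $\theta$. In the usual notation for derivatives with respect to measures,
\[
\nabla F=\big(\partial_xF,\ \partial_{\bar x}F,\ \partial_mF(\zeta),\ \partial_{\bar m}F(\bar\zeta)\big).
\]
As in \cite{CD,DHA}, we call $F$ \emph{concave} if, for all $(\theta,u)$ and $(\theta',u')$,
\begin{equation}\label{concave}
F(\theta',u')-F(\theta,u)\le\langle\nabla F(\theta,u),\theta'-\theta\rangle+\partial_uF(\theta,u)(u'-u).
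\end{equation}

Along a solution $X$ of \eqref{state}, the coefficients are evaluated at
\[
\Theta(t):=(X(t),X(t-\delta),\tilde X(t),\tilde X(t-\delta))\in\K .
\]
The last two coordinates do not depend on $\omega\in\Omega$. Similarly, for $Z\in\LL$, extended by zero to negative times, put
\[
\Lambda Z(t):=(Z(t),Z(t-\delta),\tilde Z(t),\tilde Z(t-\delta)).
\]
Two states $X,X^*$ have the same initial segment, so $\Theta-\Theta^*=\Lambda(X-X^*)$. Since $\E|\Lambda Z(t)|^2=2\E Z(t)^2+2\E Z(t-\delta)^2$, we have
\begin{equation}\label{Lambda}
\E\int_0^t|\Lambda Z|^2\,ds\le4\,\E\int_0^tZ^2\,ds .
\end{equation}

\section{Necessary maximum principle}\label{sec:nec}

Fix $u^*\in\A$, with state $X^*$. A star on a function means that it is evaluated at $(\Theta^*(t),u^*(t))$, or at $\Theta^*(T)$ in the case of $g$. Given $p\in\LL$ and $k\in L^2(0,T)$, the Hamiltonian is
\[
\Ham(t,\theta,u):=f(t,\theta,u)+p(t)\,b(t,\theta,u)+k(t)\,\sigma(t,\theta).
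\]
By the Riesz theorem, there are unique $\xi\in L^2(\Omega)$ and $\alpha\in\LL$ such that
\begin{align}
\E[\xi\eta]&=\E\langle\nabla g^*,(\eta,0,\tilde\eta,0)\rangle&&\text{for all }\eta\in L^2(\Omega),\label{xi}\\
\E\int_0^T\alpha Z\,dt&=\E\int_0^T\langle\nabla\Ham^*,\Lambda Z\rangle\,dt&&\text{for all }Z\in\LL.\label{alpha}
\end{align}

\begin{definition}[Adjoint equation]
We call $(p,k)$ an \emph{adjoint pair} for $u^*$ if it satisfies \eqref{pk} with this $\xi$ and this $\alpha$.
\end{definition}

The proofs use only \eqref{xi} and \eqref{alpha}. To write $\xi$ and $\alpha$ explicitly, exchange $\omega$ with $\tilde\omega$ in the measure terms, shift time by $\delta$ in the delayed terms, and condition on $\F_t$. This gives
\begin{align*}
\xi&=\partial_xg^*+\tilde\E[\partial_m\tilde g^*(X^*(T))],\\
\alpha(t)&=\partial_x\Ham^*(t)+\tilde\E[\partial_m\tilde\Ham^*(t)(X^*(t))]\\
&\quad+\one_{[0,T-\delta]}(t)\Big(\E[\partial_{\bar x}\Ham^*(t+\delta)\,|\,\F_t]+\tilde\E[\partial_{\bar m}\tilde\Ham^*(t+\delta)(X^*(t))]\Big),
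\end{align*}
which are the expressions for the terminal value and the driver in \cite[(11)]{DHA}.

The next proposition shows that the two theorems are never vacuous. Their proofs do not otherwise depend on it.

\begin{prop}\label{prop:exist}
Under (A1) and (A2), every $u^*\in\A$ has exactly one adjoint pair.
\end{prop}

\begin{proof}
For $Z\in\LL$ put $VZ:=S(\langle\nabla b^*,\Lambda Z\rangle,\langle\nabla\sigma^*,\Lambda Z\rangle)$; the second argument is deterministic. By \eqref{bound} and \eqref{Lambda}, $\E|VZ(t)|^2\le C\,\E\int_0^tZ^2ds$. Iteration gives $\|V^nZ\|^2\le (CT)^n\|Z\|^2/n!$, so $I-V$ has the bounded inverse $\sum_{n\ge0}V^n$ on $\LL$.

Now let $\alpha\in\LL$ be unknown, and define $(p,k)$ by \eqref{pk}, with $\xi$ from \eqref{xi}. By \eqref{dual}, condition \eqref{alpha} is equivalent to
\[
\E\int_0^T\alpha\,(Z-VZ)\,dt=\E\Big[\xi\,VZ(T)+\int_0^T\langle\nabla f^*,\Lambda Z\rangle\,dt\Big]\qquad\text{for all }Z\in\LL.
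\]
The right side is a bounded linear functional of $Z$, and hence of $Z-VZ$. The Riesz theorem gives exactly one solution $\alpha$.
\end{proof}

From now on $\Ham$ is formed with the adjoint pair of $u^*$. For $u\in\A$ with state $X$, the symbol $\Delta$ denotes the value along $(\Theta,u)$ minus the value along $(\Theta^*,u^*)$. For example, $\Delta\Ham(t)=\Ham(t,\Theta(t),u(t))-\Ham^*(t)$, with the same $p$ and $k$ in both terms.

\begin{lem}[Increment formula]\label{lem:incr}
For every $u\in\A$,
\begin{equation}\label{incr}
J(u)-J(u^*)=\E\big[\Delta g-\langle\nabla g^*,\Delta\Theta(T)\rangle\big]+\E\int_0^T\big(\Delta\Ham-\langle\nabla\Ham^*,\Delta\Theta\rangle\big)\,dt .
\end{equation}
\end{lem}

\begin{proof}
The Lipschitz property gives $\Delta b\in\LL$ and $\Delta\sigma\in L^2(0,T)$. Also $\Delta X=S(\Delta b,\Delta\sigma)$ and $\Delta\Theta=\Lambda\Delta X$. By \eqref{xi}, \eqref{alpha} and \eqref{dual},
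\begin{align*}
\E\Big[\langle\nabla g^*,\Delta\Theta(T)\rangle+\int_0^T\langle\nabla\Ham^*,\Delta\Theta\rangle\,dt\Big]
&=\E\Big[\xi\,\Delta X(T)+\int_0^T\alpha\,\Delta X\,dt\Big]\\
&=\E\int_0^T(p\,\Delta b+k\,\Delta\sigma)\,dt=\E\int_0^T(\Delta\Ham-\Delta f)\,dt .
\end{align*}
Since $J(u)-J(u^*)=\E[\Delta g+\int_0^T\Delta f\,dt]$, this is \eqref{incr}.
\end{proof}

\begin{thm}[Necessary condition]\label{thm:nec}
Assume (A1) and (A2), with $\U$ an interval. If $u^*$ is optimal and $\Ham$ is formed with its adjoint pair, then
\[
\E\int_0^T\partial_u\Ham^*(t)\,(u(t)-u^*(t))\,dt\le0\qquad\text{for all }u\in\A .
\]
\end{thm}

\begin{proof}
Put $v=u-u^*$. Let $X_n$ be the state of the admissible control $u_n=u^*+v/n$, and let $Z_n=X_n-X^*$. By \eqref{bound}, \eqref{Lambda} and the Lipschitz property,
\[
\E Z_n(t)^2\le C\int_0^t\E Z_n(s)^2\,ds+\frac{C}{n^2},
\]
so $\sup_t\E Z_n(t)^2\le C/n^2$ by Gronwall's lemma. Hence the increment $D_n:=(\Lambda Z_n,v/n)$ of the argument of $\Ham$ satisfies $\|D_n\|\le C/n$. In particular $\sum_n\|D_n\|^2<\infty$, so $D_n\to0$ almost everywhere on $\Omega\times[0,T]$.

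Apply \eqref{incr} to $u_n$, and write the integrand of its last term as
\[
\tfrac1n\,\partial_u\Ham^*\,v+\varepsilon_n|D_n|,
\]
with $\varepsilon_n=0$ where $D_n=0$. Differentiability gives $\varepsilon_n\to0$ almost everywhere, and (A1) gives $|\varepsilon_n|\le C(1+|p|+|k|)$. By dominated convergence $\|\varepsilon_n\|\to0$, and therefore
\[
\E\int_0^T|\varepsilon_n||D_n|\,dt\le\|\varepsilon_n\|\,\|D_n\|=o(1/n).
\]
Since $\E|\Lambda Z_n(T)|^2\le C/n^2$, the same argument applied to $g$ on $\Omega$ shows that the first term of \eqref{incr} is $o(1/n)$. Thus
\[
0\ge n\big(J(u_n)-J(u^*)\big)\longrightarrow\E\int_0^T\partial_u\Ham^*\,v\,dt .\qedhere
\]
\end{proof}

\section{Sufficient maximum principle}\label{sec:suf}

\begin{thm}[Sufficient condition]\label{thm:suf}
Assume (A1) and (A2), with $\U$ an interval. Let $u^*\in\A$, and form $\Ham$ with its adjoint pair. Suppose that, for almost every $t$, almost surely:
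\begin{enumerate}
\item the functions $g$ and $\Ham(t,\cdot,\cdot)$ are concave;
\item $u^*(t)$ maximizes $\Ham(t,\Theta^*(t),\cdot)$ over $\U$.
\end{enumerate}
Then $u^*$ is optimal.
\end{thm}

\begin{proof}
Let $u\in\A$. By \eqref{concave}, the first term of \eqref{incr} is nonpositive, and the integrand of the second is at most $\partial_u\Ham^*\,(u-u^*)$. This is nonpositive because $u^*(t)$ is a maximizer over the interval $\U$. Hence $J(u)\le J(u^*)$.
\end{proof}

This completes the proof of both principles. The next two remarks compare them with the statements in \cite{DHA}.

\begin{rem}[Controls that are not square integrable]\label{rem:controls}
Suppose that all $\U$-valued progressively measurable processes are admissible, and that (A2) holds for all of them. Both theorems remain true, and Proposition \ref{prop:exist} is unaffected.

The proof of Theorem \ref{thm:nec} needs only $u-u^*\in\LL$. For a general $u$, apply it to the control that equals $u$ on $\{\partial_u\Ham^*(u-u^*)>0,\ |u-u^*|\le N\}$ and $u^*$ elsewhere. This set is then null for every $N$, so $\partial_u\Ham^*(u-u^*)\le0$ almost everywhere.

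For Theorem \ref{thm:suf}, note that the Fubini step of Lemma \ref{lem:dual} needs only $\int_0^T|\beta|\,dt\in L^2(\Omega)$. We check this for $\beta=\Delta b$. Put $\gamma=b(\cdot,\Theta^*,u)-b^*$. Let $u'$ equal $u$ on $\{\gamma>0\}$ and $u^*$ elsewhere, and let $X'$ be its state. Then
\[
\int_0^T\gamma^+dt=X'(T)-X^*(T)-S\big(b(\cdot,\Theta',u')-b(\cdot,\Theta^*,u'),\ \sigma(\cdot,\Theta')-\sigma^*\big)(T)\in L^2(\Omega).
\]
The same holds for $\gamma^-$, and $|\Delta b|\le|\gamma|+C|\Delta\Theta|$. So \eqref{incr} still holds.
\end{rem}

\begin{rem}[The adjoint equation of \cite{DHA}]\label{rem:old}
In place of \eqref{pk}, the paper \cite{DHA} uses
\begin{equation}\label{old}
dp(t)=-\alpha(t)\,dt+q(t)\,dB_t,\qquad p(T)=\xi,\qquad k(t)=\int_0^Tq(s)\varphi_H(s,t)\,ds,
\end{equation}
with a Wick--It\^o--Skorohod integral. It obtains the duality \eqref{dual} for this pair from an integration by parts formula \cite[Proposition 3.1]{DHA}. That formula is incorrect. Applied to $\int_0^tB_s\,ds$ and $B_t$, it gives $\E[B_T\int_0^TB_s\,ds]=T^{2H+1}/(2H+1)$, whereas integrating the covariance gives $T^{2H+1}/2$.

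Our proofs of Lemma \ref{lem:incr} and of the two theorems apply to any square-integrable pair $(p,k)$ satisfying \eqref{dual}, \eqref{xi} and \eqref{alpha}, even if $k$ is random. They therefore give the conclusions of \cite{DHA}, with the sign corrected, for every square-integrable solution of \eqref{old} that does satisfy \eqref{dual}. On the other hand, \eqref{dual} determines the adapted process $p$ and the function $\E k$ from $\xi$ and $\alpha$. In this sense the correction \eqref{pk} is forced.
\end{rem}

\section{Applications}

\subsection{A counterexample to the uncorrected principles}\label{sec:counter}

Take $T=1$, $x_0=0$, $\U=[-1,1]$ and any $\delta>0$. Put $a(t)=\sin B_t$ and $A(t)=\int_0^ta(s)\,ds$, and let
\begin{equation}\label{example}
b=u,\qquad\sigma=\int_\R y\,m(dy),\qquad f=-a(t)x-A(t)u-\tfrac12u^2,\qquad g=A(1)x .
\end{equation}
All derivatives are bounded. The state is $X=S(u,\mu)$, where $\mu(t)=\E X(t)=\int_0^t\E u(s)\,ds$. Thus (A1) and (A2) hold.

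\begin{prop}
Let $H\in(1/2,1)$, and consider problem \eqref{example}.
\begin{enumerate}
\item The control $0$ satisfies the hypotheses of \cite[Theorem 5.1]{DHA}, but it is not optimal.
\item The optimal control $u^*$ satisfies the hypotheses of \cite[Theorem 4.1]{DHA}, with a solution of \eqref{old} for which $\E\int_0^1\partial_u\Ham^*(u-u^*)\,dt$ takes both signs as $u$ ranges over $\A$.
\end{enumerate}
\end{prop}

\begin{proof}
We first compute $J$. Apply Lemma \ref{lem:dual} with $\xi=A(1)$ and $\alpha=-a$. The first formula in \eqref{pk} gives $A(t)$. For centred jointly Gaussian $G,G'$ we have $\E[G'\sin G]=\E[GG']\,e^{-\E[G^2]/2}$, so the second formula gives
\[
\kappa(t):=\frac d{dt}\int_0^t\E[(B_t-B_s)\sin B_s]\,ds
=H\int_0^te^{-s^{2H}/2}\big(t^{2H-1}-(t-s)^{2H-1}\big)\,ds .
\]
Since $H>1/2$, we have $0<\kappa<1$ on $(0,1]$. Hence $c(t):=\int_t^1\kappa(s)\,ds$ lies in $(0,1)$ for $t<1$. By \eqref{dual},
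\[
J(u)=\int_0^1\kappa\mu\,dt-\tfrac12\|u\|^2=\E\int_0^1\big(cu-\tfrac12u^2\big)\,dt=\tfrac12\|c\|^2-\tfrac12\|u-c\|^2 .
\]
The unique optimal control is therefore $c$.

Now consider \eqref{old}. For every control, $\xi=A(1)$ and $\alpha=-a+\E k$, so $(p,q)=(A,0)$ is a solution. The regularity hypotheses of \cite{DHA} ask that $p$, $q$ and certain products lie in a Malliavin--Sobolev space $\mathcal L^{1,2}_H$. The products containing $q$ vanish. The others are bounded deterministic multiples of $A$. Both $A(t)$ and its Malliavin derivative $D_rA(t)=\one_{\{r\le t\}}\int_r^t\cos B_s\,ds$ are bounded, so these hypotheses hold. The derivative of the state with respect to the control, also required in \cite{DHA}, exists because $u\mapsto X$ is bounded and linear.

For this solution the Hamiltonian is $-a(t)x-\frac12u^2$. It is concave and maximal at $u=0$, and $g$ is linear. This proves the first claim. At $u^*=c$ we have $\partial_u\Ham^*=-c$. The quantity $-\E\int_0^1c\,(u-c)\,dt$ is positive for $u=0$ and negative for $u=1$, which proves the second.
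\end{proof}

By contrast, the corrected adjoint pair is $(p,k)=(A+c,\kappa)$, with driver $\alpha=-a+\kappa$. Indeed, adding a deterministic function to $\alpha$ does not change $k$ in \eqref{pk}. Then $\partial_u\Ham=c-u$, and Theorem \ref{thm:suf} yields the true optimum $c$.

\subsection{Optimal consumption with delay}

We return to the consumption problem of \cite[Section 6.1]{DHA}:
\[
dX(t)=(X(t-\delta)-u(t))\,dt+\sigma_0(t)\,dB_t,\qquad
J(u)=\E\Big[\int_0^T\log u(t)\,dt+\xi_1\E[X(T)]\Big].
\]
We take $\sigma_0\in L^2(0,T)$ and a bounded random variable $\xi_1>0$. The controls are the strictly positive $u\in\LL$ with $\E\int_0^T|\log u|\,dt<\infty$. For each of them, integration over successive intervals of length $\delta$ gives a state satisfying (A2).

\begin{prop}
In this class, the control $u^*=1/p$ is optimal, where
\[
p(t)=\E[\xi_1]\Big(1+\sum_{j\ge1}\frac{\big((T-t-j\delta)^+\big)^j}{j!}\Big).
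\]
\end{prop}

\begin{proof}
Here $\Ham=\log u+p(t)(\bar x-u)+k(t)\sigma_0(t)$. Hence $\xi=\E[\xi_1]$ and $\alpha(t)=\one_{[0,T-\delta]}(t)\,\E[p(t+\delta)\,|\,\F_t]$. The sum defining $p$ has finitely many nonzero terms. We have $p(T)=\E[\xi_1]$ and $p'(t)=-\one_{[0,T-\delta]}(t)\,p(t+\delta)$ almost everywhere, so $(p,0)$ is the adjoint pair.

The control $1/p$ is bounded above and away from zero, so it belongs to the class. It maximizes the concave function $\Ham$ in $u$, and $g$ is linear. Although $\partial_uf=1/u$ is unbounded, the proofs of Lemma \ref{lem:incr} and Theorem \ref{thm:suf} use no bound on $\partial_uf$, and they compare $u^*$ with one control at a time. They therefore give $J(u)\le J(u^*)$ for every $u$ in the class.
\end{proof}

\end{document}
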